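# Exact Conditions for Bayes Risk Consistency of a Recursive Classification Rule with Kernels of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract—** The recursive kernel classification rule is studied with kernels that are only required to lie between two radial envelopes. For every pair of envelopes, we determine all bandwidth sequences for which each such kernel gives distribution-free Bayes risk consistency, and all sequences for which each gives pointwise consistency. The two criteria are not equivalent; they differ in the order of a sum and a supremum. For a single kernel comparable to a nonincreasing radial function, necessary and sufficient conditions are found without any restriction on the tail. Weak and strong consistency are equivalent for every bounded nonnegative kernel.

## I. Introduction

The shape of the kernel has little effect on Bayes risk consistency (BRC) of the ordinary kernel rule. By results of Devroye and Wagner [5], Spiegelman and Sacks [14], and Devroye and Krzyżak [3], the conditions $h(n)\to0$ and $nh^d(n)\to\infty$ give BRC for all distributions and for a wide class of kernels, which need be neither radial nor monotone.

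Less is known about the recursive rule, which was examined by Devroye and Wagner [4] and by Krzyżak and Pawlak [12]. The closest earlier work is that of Greblicki and Pawlak [7]; see also [8]. They gave conditions on the bandwidths equivalent to both weak and strong distribution-free BRC, assuming that the kernel is integrable and lies between two multiples of one nonincreasing radial function. Krzyżak [11] later obtained exponential bounds for recursive regression estimates, together with the equivalence of their weak, strong, and complete $L_1$ consistency. Unbounded responses were treated by Györfi, Kohler, and Walk [10] and by Walk [15]; see also [9, Ch. 24]. We know of no result that determines the admissible bandwidths once the assumption on the shape is abandoned.

In this paper we give such a result, for arbitrary lower and upper radial envelopes and arbitrary bandwidth sequences. It yields consistency for many kernels not covered by [7]. It also shows that the recursive rule can fail with a compactly supported kernel and monotone bandwidths for which the ordinary rule is consistent. For kernels of the shape considered in [7], we remove both assumptions on the tail and correct the necessary condition given there, which does not hold for unbounded sequences.

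## II. Classification Rule

The pair $(\theta,X)$ takes values in $\{1,\dots,M\}\times R^d$, where $M\ge2$. Let $\mu$ be the law of $X$, and let $r_m(x)=P\{\theta=m\mid X=x\}$. Given independent copies $(\theta_i,X_i)$ of the pair, put

$$W_{m,n}(x)=\sum_{i=1}^n I_{\{\theta_i=m\}}K\left(\frac{x-X_i}{h(i)}\right).$$

Throughout, a kernel $K$ is a bounded nonnegative Borel function, and $\{h(n)\}$ is any sequence of positive numbers. The decision $\psi_n(x)$ is the smallest $m$ maximizing $W_{m,n}(x)$. The local risks are

$$L_n(x)=1-r_{\psi_n(x)}(x),\qquad R^*(x)=1-\max_m r_m(x),$$

and $L_n$, $R^*$ are their integrals with respect to $\mu$.

The rule is *weakly (strongly) BRC* if, for every distribution of $(\theta,X)$, $L_n\to R^*$ in probability (almost surely). It is *weakly (strongly) pointwise BRC* if, for every distribution, $L_n(x)\to R^*(x)$ in probability (almost surely) at $\mu$-almost every $x$. By bounded convergence, weak pointwise BRC implies weak BRC.

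The norm is $l_2$ or $l_\infty$, and $S_t(x)$ is the closed ball with center $x$ and radius $t$. An *envelope* is a nonincreasing function $H:[0,\infty)\to[0,\infty)$ with $H(0+)>0$. In [7] the kernel satisfies

$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad c_1,c_2>0, \tag{1}$$

with $t^dH(t)\to0$ as $t\to\infty$ and, for necessity, $\int K<\infty$. The conditions obtained there are

$$\sum_{i=1}^\infty h^d(i)=\infty,\qquad \frac{\sum_{i=1}^nh^d(i)I_{\{h(i)>\epsilon\}}}{\sum_{i=1}^nh^d(i)}\to0\quad\text{for all }\epsilon>0. \tag{2}$$

We take any two envelopes $H\le G$ and denote by $\mathcal K(H,G)$ the class of kernels such that, for some $a\ge1$,

$$a^{-1}H(a\|x\|)\le K(x)\le aG(\|x\|/a). \tag{3}$$

Every kernel that is bounded away from zero near the origin belongs to such a class. Define

$$H_n(t)=\sum_{i=1}^nH\left(\frac t{h(i)}\right),\qquad \bar H_n(t)=t^{-d}\int_0^tH_n(s)\,d(s^d),$$

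and define $G_n$, $\bar G_n$ in the same way. Thus $\bar H_n(t)$ is the mean of $H_n(\|x\|)$ over $S_t(0)$. It is positive and nonincreasing in $t$, while $t^d\bar H_n(t)$ is nondecreasing. The first two conditions are

$$\bar H_n(1)\to\infty, \tag{4}$$

$$G_n(\epsilon)/\bar H_n(1)\to0\quad\text{for all }\epsilon>0. \tag{5}$$

The other two restrict the gap between the envelopes at the scales $t_k=2^{-k}$, $k\ge0$. Let

$$D_{n,k}(a,T)=\frac{\left[G_n(t_k/a)-TH_n(t_k)\right]^+}{\bar H_n(t_k)}.$$

They read

$$\text{for every }a\ge1\text{ there is }T\ge1\text{ with }\ \sup_n\sum_kD_{n,k}(a,T)<\infty, \tag{6}$$

$$\text{for every }a\ge1\text{ there is }T\ge1\text{ with }\ \sum_k\sup_nD_{n,k}(a,T)<\infty. \tag{7}$$

*Remark:* Under (5), it suffices to check (6) or (7) over $n,k\ge N$, where $N$ may depend on $a$. Indeed, $D_{n,k}$ is nonincreasing in $T$. If $T>G(0)/H(0+)$ and $n$ is fixed, it vanishes for large $k$. If $k$ is fixed, it is at most $G_n(t_k/a)/\bar H_n(1)$, which tends to zero.

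## III. Main Result

We state three theorems, the second being the principal one.

*Theorem 1:* For every kernel and every bandwidth sequence, weak and strong BRC are equivalent. So are weak and strong pointwise BRC.

We therefore omit the words weak and strong.

*Theorem 2:* Let $H\le G$ be any envelopes.

a) The rule is BRC for every $K\in\mathcal K(H,G)$ if and only if (4), (5), and (6) hold.

b) The rule is pointwise BRC for every $K\in\mathcal K(H,G)$ if and only if (4), (5), and (7) hold.

*Theorem 3:* Let $K$ satisfy (1) with any envelope $H$. Then the following are equivalent:

a) BRC;

b) pointwise BRC;

c) conditions (4) and (5) with $G=H$.

We first specialize Theorem 3 to the kernels of [7].

*Corollary 1:* Let $K$ be integrable and satisfy (1). The rule is BRC, or pointwise BRC, if and only if

$$\sum_{i=1}^\infty h^d(i)=\infty,\qquad \frac{\sum_{i=1}^nI_{\{h(i)>\epsilon\}}}{\sum_{i=1}^n\min\{h^d(i),1\}}\to0\quad\text{for all }\epsilon>0. \tag{8}$$

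For bounded sequences, (8) and (2) agree, and we recover the result of [7]. For unbounded sequences, (2) is not necessary. Take $d=1$, with $h(n)=n$ when $n$ is a power of 2 and $h(n)=n^{-1/2}$ otherwise. The ratio in (8) is at most $(\epsilon^{-2}+1+\log_2n)/\sqrt n$, whereas for $\epsilon<1$ the ratio in (2) is at least $1/8$. The step of [7] that requires bounded bandwidths is the positive lower bound for $\inf_{h>\epsilon}h^{-d}\int K((x-y)/h)f_2(y)\,dy$.

With a heavier tail, even the divergence of $\sum h^d(n)$ is unnecessary. Let $K(x)=\min\{1,\|x\|^{-d}\}$, a truncation of the Hilbert kernel of [2], and let $1\ge h(n)\to0$. Then

$$\bar H_n(1)=\sum_{i=1}^nh^d(i)\left(1+d\log\frac1{h(i)}\right),\qquad H_n(\epsilon)\le\epsilon^{-d}\sum_{i=1}^nh^d(i).$$

Hence the rule is BRC exactly when $\sum h^d(n)\log(1/h(n))=\infty$.

The next two corollaries concern kernels that need not satisfy (1).

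*Corollary 2:* Let $H=I_{[0,1]}\le G$ and $h(n)=n^{-\alpha}$, where $0<\alpha\le1/d$. The rule is BRC for every $K\in\mathcal K(H,G)$ if and only if

$$\int_0^\infty t^{d-1}G(t)\,dt<\infty.$$

It is pointwise BRC for every such $K$ if and only if

$$\int_0^\infty t^{1/\alpha-1}G(t)\,dt<\infty.$$

In particular, for each $\alpha<1/d$ there is an integrable kernel with which the rule is BRC but not pointwise BRC.

Call a kernel *boxed* if it has bounded support and is bounded away from zero near the origin. These kernels form the class $\mathcal K(I_{[0,1]},I_{[0,1]})$.

*Corollary 3:* Consider nonincreasing sequences with $h(n)\to0$ and $\sum h^d(n)=\infty$.

a) The rule is pointwise BRC for every boxed kernel if and only if there is an integer $q$ such that $h(qn)\le h(n)/2$ for all $n$.

b) There are such a sequence, with $nh^d(n)\to\infty$, and a boxed kernel for which the rule is not BRC.

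Thus (2) is no longer sufficient when (1) is dropped. We stress that necessity in Theorem 2 refers to the whole class. The kernel constructed in its proof is merely Borel, and particular members of a class may give consistency under weaker conditions, as Theorem 3 shows.

## IV. Proof of Theorems

Put $K_n(z)=\sum_{i=1}^nK(z/h(i))$. For a finite measure $\lambda$, write

$$K_n*\lambda(x)=\int K_n(x-y)\,\lambda(dy),\qquad H_n*\lambda(x)=\int H_n(\|x-y\|)\,\lambda(dy).$$

With $0/0=0$, let

$$Q_n(x,A)=\frac{\int_AK_n(x-y)\,\mu(dy)}{K_n*\mu(x)}.$$

Consider the following statements, each required for all probability measures $\mu$ and all Borel sets $A$:

$$K_n*\mu(x)\to\infty\quad\text{for }\mu\text{-almost every }x, \tag{9}$$

$$\int_{A^c}Q_n(x,A)\,\mu(dx)\to0, \tag{10}$$

$$Q_n(x,A)\to0\quad\text{for }\mu\text{-almost every }x\notin A. \tag{11}$$

Lemma 1 in the Appendix shows that both forms of BRC are equivalent to (9) and (10), and both forms of pointwise BRC to (9) and (11). This gives Theorem 1.

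We shall also use the inequality

$$G_n(s/a)\le TH_n(s)+D_{n,k}(2a,T)\bar H_n(t_k),\qquad t_{k+1}<s\le t_k, \tag{12}$$

which follows from $G_n(s/a)\le G_n(t_k/(2a))$ and $H_n(t_k)\le H_n(s)$.

### Sufficiency

The idea is to dominate $K_n$ by a mixture of translates of $H_n$ whose total mass stays bounded.

Let $K$ satisfy (3). Replacing $K(x)$ by $aK(x/a)$ and $X$ by $aX$ changes no decision. After renaming $a^2$ as $a$, we may therefore assume that

$$H(\|x\|)\le K(x)\le aG(\|x\|/a).$$

By Lemma 2, $K_n*\mu(x)\ge H_n*\mu(x)\ge\gamma(x)\bar H_n(1)$, where $\gamma>0$ almost everywhere. Thus (4) implies (9).

Take $T\ge G(0)/H(0)$ corresponding to $2a$ in (6) or (7). Let $u_k$ be the uniform distribution on $S_{2t_k}(0)$, and let $u_\infty$ be the unit mass at the origin. If $\|z\|\le t_k$, then $S_{t_k}(z)\subset S_{2t_k}(0)$, so that

$$\bar H_n(t_k)\le2^dH_n*u_k(z).$$

Define

$$\sigma_n=aTu_\infty+a2^d\sum_{k\ge0}D_{n,k}(2a,T)u_k.$$

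Then, for every $z$,

$$K_n(z)\le H_n*\sigma_n(z)+aG_n(1/a). \tag{13}$$

For $0<\|z\|\le1$ this follows from (12), for $z=0$ from the choice of $T$, and for $\|z\|>1$ from the monotonicity of $G_n$.

Under (6), the masses of the $\sigma_n$ are bounded by some $b<\infty$. Under (7), all $\sigma_n$ are dominated by a single measure $\sigma$ of finite mass $b$. In the setting of Theorem 3 we simply divide $K$ by $c_1$. Then (13) holds with $G=H$, $a=c_2/c_1$, and $\sigma_n=\sigma=au_\infty$.

Fix $\mu$, $A$, and $\delta>0$. Choose a compact $F\subset A$ with $\mu(A\setminus F)<\delta$, and let $\nu$ be the restriction of $\mu$ to $A\setminus F$. For $x\notin A$, the number $\rho(x)=\min\{1,\operatorname{dist}(x,F)\}$ is positive. Using the upper envelope on $F$ and (13) on $A\setminus F$, we obtain, for almost every $x\notin A$,

$$Q_n(x,A)\le\frac{H_n*(\sigma_n*\nu)(x)}{H_n*\mu(x)}+\frac{aG_n(\rho(x)/a)}{\gamma(x)\bar H_n(1)}. \tag{14}$$

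The last term tends to zero by (5). Since $\sigma_n*\nu$ has mass at most $b\delta$, Lemma 2 gives, for every $s>0$,

$$\limsup_n\mu\{x\notin A:Q_n(x,A)>2s\}\le c_0b\delta/s.$$

As $\delta$ is arbitrary and $Q_n\le1$, (10) follows.

If $\sigma_n\le\sigma$ for all $n$, we apply Lemma 2 to the single measure $\sigma*\nu$. Now (14) yields

$$\mu\{x\notin A:\limsup_nQ_n(x,A)>s\}\le c_0b\delta/s,$$

and (11) follows. This proves sufficiency in Theorems 2 and 3.

### Necessity

*Step 1: Theorem 3.* Let $K$ satisfy (1), and let the rule be BRC. Take $0<\epsilon\le1$ and $\mu$ uniform on $S_{\epsilon/2}(0)$. On this ball,

$$K_n*\mu(x)\le c_2(2/\epsilon)^d\bar H_n(1),$$

so (9) implies (4). If $A$ is a half of the ball, then throughout the ball

$$Q_n(x,A)\ge\frac{c_1H_n(\epsilon)}{2c_2(2/\epsilon)^d\bar H_n(1)}.$$

Hence (10) implies (5) with $G=H$. Theorem 3 is proved.

*Step 2: Construction of an inconsistent rule.* Suppose that, for some $a\ge1$, either

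$$\sup_{n\ge N}\sum_{k\ge N}D_{n,k}(a,T)=\infty\quad\text{for all }T,N, \tag{15}$$

or

$$\sum_{k\ge N}\sup_{n\ge N}D_{n,k}(a,T)=\infty\quad\text{for all }T,N. \tag{16}$$

We construct $K\in\mathcal K(H,G)$ that violates (10) in the first case and (11) in the second.

In either case, given $T$ and $N$, there are a finite set $\Lambda$ of integers $k\ge N$ and indices $n(k)\ge N$ such that the numbers $D_{n(k),k}(a,T)$, $k\in\Lambda$, are positive and have sum at least $T$. Under (15) we take all $n(k)$ equal. From these data, Lemma 3 produces a finitely valued random vector $Z$ and a number $\delta>0$.

We apply this repeatedly, with parameters $T_j,N_j$, to obtain independent vectors $Z_j$ and numbers $\delta_j$. Suppose that $Z_1,\dots,Z_{j-1}$ have been chosen. Let $C_j$ be the set of values of their sum, with $C_1=\{0\}$, and let $q_j$ be its cardinality. Put

$$T_j=j2^{j+1}q_j.$$

Starting from $N_0=0$ and $\delta_0=1$, choose $N_j>N_{j-1}$ so large that $\rho_j=2^{-N_j}$ satisfies

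$$32\rho_j\le\delta_{j-1},\qquad q_j^3\rho_j^d\le1/j,$$

and distinct points of $C_j$ are at least $33\rho_j$ apart. Since $\|Z_j\|\le8\rho_j$, we have

$$\sum_{l\ge j}\|Z_l\|\le16\rho_j,\qquad\sum_{l>j}\|Z_l\|\le\delta_j/2. \tag{17}$$

Let $\mu_1$ be the law of $Y=\sum_jZ_j$. It is carried by the compact set $C$ of all sums $\sum_jz_j$, where $z_j$ is a value of $Z_j$.

For every $s>0$ and every $j$, the set $C+s(C-C)$ is covered by $q_j^3$ balls of radius $16(1+2s)\rho_j$. It therefore has Lebesgue measure zero. The same is true of

$$\Gamma=\bigcup_{i,l}\left(C+\frac{h(i)}{h(l)}(C-C)\right),$$

which contains $C$. For each $j$ and each $p\in C_j$, choose $y_{j,p}\notin\Gamma$ with $\|y_{j,p}-p\|\le\delta_j/2$. Let $A$ be the set of these points. Let $\mu_2$ be the probability measure obtained by placing mass $2^{-j}/q_j$ at each $y_{j,p}$.

Now define

$$K(z)=\begin{cases}H(\|z\|),&z\in\bigcup_l(C-C)/h(l),\\ G(\|z\|/(9a)),&\text{otherwise.}\end{cases}$$

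This kernel belongs to $\mathcal K(H,G)$. If $x\in C$ and $(x-y)/h(i)\in(C-C)/h(l)$, then $y\in\Gamma$. Consequently, for $x\in C$,

$$K_n(x-y)=\begin{cases}H_n(\|x-y\|),&y\in C,\\ G_n(\|x-y\|/(9a)),&y\in A.\end{cases}$$

Fix $x=\sum_lz_l\in C$ and $j\ge1$. Put $p=\sum_{l<j}z_l$, and let $k$ and $n=n(k)\ge j$ be associated with $z_j$ by Lemma 3. Since $\|x-y_{j,p}\|\le8t_k+\delta_j\le9t_k$,

$$K_n*\mu_2(x)\ge\frac{G_n(t_k/a)}{2^jq_j}>0.$$

To bound $K_n*\mu_1(x)$, we use (17). If $\sum_{l<j}Z_l\ne p$, then $\|x-Y\|\ge\rho_j\ge t_k$. Otherwise, $\|x-Y\|\ge\|z_j-Z_j\|-\delta_j$. Lemma 3 thus gives

$$K_n*\mu_1(x)\le H_n(t_k)+EH_n\left([\|z_j-Z_j\|-\delta_j]^+\right)\le\frac{2G_n(t_k/a)}{T_j}\le\frac1jK_n*\mu_2(x).$$

For $\mu=(\mu_1+\mu_2)/2$, it follows that

$$Q_n(x,A)\ge j/(j+1).$$

Hence $\limsup_nQ_n(x,A)=1$ on $C$. Since $C\subset A^c$ and $\mu(C)=1/2$, (11) fails. Under (15), the index $n$ depends on $j$ alone, so (10) fails as well.

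*Step 3: Theorem 2.* Let the rule be BRC for every kernel in $\mathcal K(H,G)$. This is the case in both parts of the theorem. Applying Step 1 to the kernels $H(\|x\|)$ and $G(\|x\|)$, we get (4) and

$$G_n(\epsilon)=o(\bar G_n(1))\quad\text{for all }\epsilon>0. \tag{18}$$

By Step 2, (15) is false for every $a$. In particular, there are $T,N,b$ such that $\sum_{k\ge N}D_{n,k}(2,T)\le b$ for $n\ge N$. Integrate (12), with $a=1$, over $(0,t_N]$ with respect to $d(s^d)$. Since $t_k^d\bar H_n(t_k)\le\bar H_n(1)$, we find

$$\bar G_n(1)\le(T+b)\bar H_n(1)+G_n(t_N),\qquad n\ge N.$$

By (18),

$$\bar G_n(1)=O(\bar H_n(1)). \tag{19}$$

Together, (18) and (19) give (5). The failure of (15) for every $a$, with the Remark of Section II, now gives (6). If the rule is pointwise BRC throughout the class, then (16) is also false for every $a$, and (7) follows in the same way. ∎

### Corollaries

For an envelope $G$, put $J_\beta(G)=\int_0^\infty G(t)\,d(t^\beta)$. By monotonicity, $J_d(G)<\infty$ implies $G(\epsilon/h)=o(h^d)$ as $h\to0$. Note also that

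$$\bar G_n(1)=\sum_{i=1}^nh^d(i)\int_0^{1/h(i)}G(t)\,d(t^d). \tag{20}$$

*Proof of Corollary 1:* Here $J_d(H)<\infty$. By (20), $\bar H_n(1)$ lies between two positive multiples of $\sum_{i\le n}\min\{h^d(i),1\}$. Thus (4) is the first part of (8). For any $\epsilon,\eta>0$ there is $\epsilon'>0$ such that, for all $h>0$,

$$H(\epsilon/h)\le\eta\min\{h^d,1\}+H(0)I_{\{h>\epsilon'\}}.$$

Conversely, choose $s>0$ with $H(s)>0$. Then $H(s\epsilon/h)\ge H(s)I_{\{h>\epsilon\}}$. Hence (5), with $G=H$, is equivalent to the second part of (8). ∎

*Proof of Corollary 2:* Put $\beta=1/\alpha\ge d$ and $J_\beta=J_\beta(G)$. For $0<t\le1$,

$$H_n(t)=\min\{n,\lfloor t^{-\beta}\rfloor\},\qquad\bar H_n(t)=\sum_{i=1}^n\min\{1,(h(i)/t)^d\}.$$

Condition (4) holds, and (5) holds whenever $J_d<\infty$.

Let $J_\beta<\infty$, so that also $J_d<\infty$. Comparison of the sum with an integral gives

$$G_n(t/a)\le\min\{nG(0),a^\beta J_\beta t^{-\beta}\}.$$

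Thus all $D_{n,k}(a,T)$ vanish for large $T$, and (7) holds.

Let $J_\beta=\infty$. Given $T$, choose $b>1$ with $\int_1^bG(s^\alpha)\,ds\ge T+1$. For $v=t_k^{-\beta}$ and $n=\lceil bv\rceil$,

$$G_n(t_k)\ge v\int_1^bG(s^\alpha)\,ds,\qquad H_n(t_k)\le v,\qquad\bar H_n(t_k)\le(b+1)v.$$

Hence $\sup_nD_{n,k}(1,T)\ge1/(b+1)$ for every $k$, and (7) fails. This proves the pointwise assertion.

If $J_d=\infty$, then (20) gives $\bar G_n(1)/\bar H_n(1)\to\infty$, contrary to the necessary condition (19). It remains to verify (6) when $J_d<\infty$ and $\alpha<1/d$, the case $\alpha=1/d$ being covered above.

Take $T\ge G(0)$. If $t_k\le h(n)$, then $D_{n,k}=0$. Otherwise, $\bar H_n(t_k)\ge n(h(n)/t_k)^d$. Monotonicity gives $\sum_kt_k^dG(t_k/s)\le2s^dJ_d$ for all $s>0$. Therefore

$$\sum_kD_{n,k}(a,T)\le\frac{2a^dJ_d\sum_{i\le n}h^d(i)}{nh^d(n)}\le\frac{2a^dJ_d}{1-\alpha d}.\qquad∎$$

*Proof of Corollary 3:* Here $G=H=I_{[0,1]}$, and (4) and (5) hold. Moreover, $H_n(t)=\min\{n,H_\infty(t)\}$, where $H_\infty(t)$ is the number of indices $i$ with $h(i)\ge t$.

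a) If $h(qn)\le h(n)/2$ for all $n$, then, for $t\le h(1)$,

$$H_\infty(t/2)\le q(H_\infty(t)+1)\le2qH_\infty(t).$$

So, for large $T$, $D_{n,k}(a,T)=0$ whenever $t_k\le h(1)$. By the Remark, (7) holds.

Otherwise, for each $q$ there is $n_q$ with $h(qn_q)>h(n_q)/2$. Then $h(n_q)<2h(q)\to0$. For large $q$, choose $k$ with $h(n_q)<t_k\le2h(n_q)$, and put $n=qn_q$. We have $H_n(t_k)<n_q$, $H_n(t_k/4)=n$, and $\bar H_n(t_k)\le n$. Hence $D_{n,k}(4,T)\ge1-T/q$. Since $k\to\infty$ with $q$, (7) fails.

b) Let the sequence consist of consecutive blocks, the $j$th having $\ell_j=j^{d+1}(j!)^d$ terms equal to $1/j!$. Then $\sum h^d(n)=\infty$. In block $j+1$ we have $nh^d(n)\ge j^{d+1}/(j+1)^d$, so $nh^d(n)\to\infty$.

Let $n$ be the last index of block $v\ge6$. For $v/2\le j\le v$, choose $k$ with $1/j!<t_k\le2/j!$. Different $j$ give different $k$, and

$$H_n(t_k)=\sum_{l<j}\ell_l\le2\ell_j/j,\qquad H_n(t_k/2)\ge\ell_j,$$

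$$\bar H_n(t_k)\le\ell_j+(j!)^d\sum_{l=j}^vl^{d+1}\le2^{d+2}(v-j+1)\ell_j.$$

For $v\ge8T$, it follows that

$$\sum_kD_{n,k}(2,T)\ge2^{-d-3}\sum_{v/2\le j\le v}\frac1{v-j+1}.$$

The right side is unbounded in $v$, so (6) fails. ∎

## Appendix

*Lemma 1:* For any kernel, weak BRC and strong BRC are each equivalent to (9) and (10). Weak and strong pointwise BRC are each equivalent to (9) and (11).

*Proof:* We begin with the strong law argument of [7]. Fix $x$, and put $\xi_i=K((x-X_i)/h(i))$ and $B_n=\sum_{i\le n}E\xi_i=K_n*\mu(x)$. Then

$$\sum_{i:B_i>0}\frac{\operatorname{var}(I_{\{\theta_i=m\}}\xi_i)}{B_i^2}\le\sup K\sum_{i:B_i>0}\frac{B_i-B_{i-1}}{B_i^2}<\infty.$$

If $B_n\to\infty$, Kolmogorov's criterion gives

$$e_{m,n}(x):=\frac{W_{m,n}(x)}{B_n}-Q_nr_m(x)\to0\quad\text{almost surely}, \tag{21}$$

where $Q_ng(x)=\int g(y)\,Q_n(x,dy)$.

Assume (9) and (10). Applying (10) to a set and its complement, we see that $Q_ng\to g$ in $L_1(\mu)$ for every indicator $g$. By uniform approximation, the same holds for every bounded Borel $g$. Since $\psi_n$ maximizes $W_{m,n}$,

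$$0\le L_n(x)-R^*(x)\le\min\Big\{1,\sum_m|e_{m,n}(x)|\Big\}+\sum_m|Q_nr_m(x)-r_m(x)|.$$

By (21), Fubini's theorem, and bounded convergence, the integral of the right side tends to zero almost surely. This is strong BRC. Under (9) and (11), the same reasoning gives $Q_nr_m\to r_m$ almost everywhere, and hence strong pointwise BRC.

Conversely, assume weak BRC, so that $EL_n\to R^*$ for every distribution. Fix $\mu$, and take $r_1\equiv1/3$ and $r_2\equiv2/3$. Suppose that $B_n$ is bounded at $x$. If all $B_n$ vanish, then $\psi_n(x)=1$ almost surely. Otherwise, choose $l$ and $c>0$ with $P\{\xi_l\ge c\}>0$, and then $N\ge l$ with $\sum_{i>N}E\xi_i<c/2$. The events

$$\{\xi_l\ge c\},\qquad\{\theta_1=\dots=\theta_N=1\},\qquad\Big\{\sum_{i>N}\xi_i<c\Big\}$$

are independent and have positive probability. On their intersection, $\psi_n(x)=1$ for all $n\ge N$. In both cases, $\liminf_nEL_n(x)>R^*(x)$. By Fatou's lemma, such points $x$ form a $\mu$-null set. This proves (9).

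Next fix $A$ and $0<\delta<1$. Take $r_1=\frac12(1+\delta)I_{A^c}$ and $r_2=1-r_1$. If $Q_n(x,A)\ge\delta$, then

$$Q_nr_2(x)-Q_nr_1(x)=(1+\delta)Q_n(x,A)-\delta\ge\delta^2.$$

Outside $A$, a decision other than 1 has excess risk at least $\delta$. Hence, for $x\notin A$,

$$I_{\{Q_n(x,A)\ge\delta\}}\le\frac{EL_n(x)-R^*(x)}{\delta}+P\{|e_{1,n}(x)|+|e_{2,n}(x)|\ge\delta^2\}.$$

By (9) and (21), the last term tends to zero almost everywhere. Integration over $A^c$ gives (10), since $\delta$ is arbitrary. Under weak pointwise BRC, the whole right side tends to zero almost everywhere. Letting $\delta$ run through a sequence tending to zero, we obtain (11). ∎

The next lemma combines ideas of Devroye [1] and of Greblicki, Krzyżak, and Pawlak [6].

*Lemma 2:* Let $\mu$ be a probability measure and $H$ an envelope. For $\mu$-almost every $x$ there is $\gamma(x)>0$ such that $H_n*\mu(x)\ge\gamma(x)\bar H_n(1)$ for all $n$. Moreover, for every finite measure $\lambda$ and every $s>0$,

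$$\mu\left\{x:\sup_n\frac{H_n*\lambda(x)}{H_n*\mu(x)}>s\right\}\le\frac{c_0\lambda(R^d)}s,$$

where $c_0$ depends only on $d$.

*Proof:* We use the Besicovitch maximal inequality

$$\mu\left\{x:\sup_{t>0}\frac{\lambda(S_t(x))}{\mu(S_t(x))}>s\right\}\le\frac{c_0\lambda(R^d)}s;$$

see [13, Theorem 2.19] for $l_2$ and [16, Ch. 10] for $l_\infty$.

Each nonempty level set $U=\{y:H_n(\|x-y\|)>u\}$ is a monotone limit of balls $S_t(x)$. So, if $\lambda(S_t(x))\le s\mu(S_t(x))$ for all $t>0$, then $\lambda(U)\le s\mu(U)$. Integration over $u>0$ gives $H_n*\lambda(x)\le sH_n*\mu(x)$ for all $n$. This proves the second assertion.

Now apply the maximal inequality to Lebesgue measure restricted to large balls. For almost every $x$, we obtain $\gamma(x)>0$ such that $\mu(S_t(x))\ge\gamma(x)t^d$ for $0<t\le1$. Hence

$$\mu(U)\ge\gamma(x)\frac{\operatorname{vol}(U\cap S_1(x))}{\operatorname{vol}(S_1(x))}.$$

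Integration over $u$ proves the first assertion. ∎

*Lemma 3:* Let $\Lambda$ be a finite set of nonnegative integers. Suppose that the numbers $D_k=D_{n(k),k}(a,T)$, $k\in\Lambda$, are positive and have sum at least $T$. Then there are a finitely valued random vector $Z$ and a number $0<\delta\le\min_{k\in\Lambda}t_k$ with the following property. For every value $z$ of $Z$ there is $k\in\Lambda$ such that $\|z\|\le8t_k$ and, with $n=n(k)$,

$$H_n(t_k)+EH_n\left([\|z-Z\|-\delta]^+\right)\le\frac{2G_n(t_k/a)}T. \tag{22}$$

*Proof:* Fix a unit vector $e$, and let $U_k=S_{t_k}(7t_ke)$. The norms of the points of $U_k$ lie in $[6t_k,8t_k]$, so $U_k$ is at distance at least $2t_k$ from every other $U_l$. Let $Z'$ be drawn uniformly from $U_k$ with probability

$$D_k\Big/\sum_{l\in\Lambda}D_l\le D_k/T.$$

A monotone function has only countably many discontinuities. By bounded convergence, we can therefore choose $0<\delta\le\min_{k\in\Lambda}t_k$ so that, for each $k\in\Lambda$, the mean of $H_{n(k)}([\|y\|-2\delta]^+)$ over $S_{t_k}(0)$ is at most $2\bar H_{n(k)}(t_k)$. The same bound holds for its mean over any other ball of radius $t_k$, because the function is radial and nonincreasing.

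Partition each $U_k$ into finitely many Borel sets of diameter at most $\delta$, and select a point in each. Let $Z$ be the point selected in the set containing $Z'$.

Let $z\in U_k$ and $n=n(k)$. If $Z'\notin U_k$, then $\|z-Z\|-\delta\ge t_k$. If $Z'\in U_k$, we use $\|z-Z\|-\delta\ge\|z-Z'\|-2\delta$. The left side of (22) is therefore at most

$$2H_n(t_k)+\frac{2D_k\bar H_n(t_k)}T.$$

Since $D_k>0$, this equals $2G_n(t_k/a)/T$. ∎
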